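# Collaboration Beats Clustering: A Proof Without Triangulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin et al. (2026) compare two ways to personalize federated models with $K$ shared representatives. When the client optima form a smooth $r$-dimensional family, selecting one representative leaves an excess risk of order at least $K^{-2/r}$, while convex mixing attains $K^{-4/r}$. Their proof cites a quantization theorem and assumes that some of the clients form a shape-regular triangulation. We give a short proof that needs neither. The anchors are the clients nearest to the points of a fixed grid, and the faster rate follows by completing a square. This upper bound holds for every arrangement of clients, with an explicit constant. We also correct the accompanying dominance claim. It holds for all $K$ when both methods draw representatives from the same pool, and for all large $K$ under the printed definitions, but it can fail under those definitions at $K=1$.

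## 1. Introduction

In federated learning (McMahan et al., 2017), clients train together while keeping their data local. Different clients generally have different optimal models, so personalized federated learning (PFL) gives each a model of its own. Clustered methods assign each client one of $K$ prototypes (Sattler et al., 2020). Collaborative methods let each client form a weighted average of models (Ye et al., 2023).

The main expressivity result of Yin et al. (2026), their Theorem 3.1, quantifies the advantage of averaging. Its upper bound is proved by interpolation. One triangulates the latent cube with clients as vertices, locates a client in a simplex, and mixes with barycentric weights. The triangulation is an additional hypothesis, and it is restrictive. Every corner of the cube must be a client, which has probability zero for clients sampled from a density.

In this paper, we bound the distance to the convex hull of the anchors without constructing any weights. A point is close to a convex hull if, in each direction, some vertex reaches almost as far as the point does. Thus we need only one suitable anchor per direction, and a nearest-neighbor rule supplies it. Our contributions are the following:

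- **A mesh-free upper bound.** One nearest-neighbor inequality replaces the triangulation, its shape regularity, and the barycentric coordinates. The same argument handles finite and continuous client sets.
- **A self-contained proof.** Together with a classical volume count, this proves the rate gap. The only background facts are Taylor's formula and projection onto a convex set.
- **A precise statement.** We correct the dominance claim and show how the rates apply to finitely many clients.

## 2. Related work

We know of no other published proof of the theorem of Yin et al. Its two rates, however, have close relatives in quantization and in convex geometry.

### 2.1. Clustering and quantization

Yin et al. obtain their lower bound by citing Zador-type theory (Gray & Neuhoff, 1998). Sharp asymptotics are not needed for this purpose. An elementary count of the mass near $K$ points gives the right order; see Graf & Luschgy (2000, Section 12), Kloeckner (2012), and Aydin (2025, Lemma B.1). Our Lemma A.1 is that known argument, written out for this setting. Dominance through one-hot weights is the observation of Yin et al., and is also familiar in archetypal analysis (Alcacer et al., 2025).

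### 2.2. Collaboration and convex approximation

Second-order accuracy of barycentric interpolation is classical and underlies dual quantization (Pagès & Wilbertz, 2012). For a continuum of clients filling the cube, one can build a mesh and use this route. Once the mesh is available, the remaining calculation is about as short as ours. For a general client set, such a mesh does not exist.

Our anchor rule comes from a different tradition. Dudley (1974) and Bronshtein & Ivanov (1975) approximate a convex body by projecting onto it a net from a surrounding sphere; Har-Peled & Jones (2019) give an exposition. Chan (2006) and Yu et al. (2008) use nearest neighbors of such nets to construct the $\varepsilon$-kernels of Agarwal et al. (2004). Blum et al. (2016) study the associated selection problem in high dimension.

The idea of taking nearest neighbors of a net belongs to these works. Up to constants, our Lemma A.2 could also be deduced from the $\varepsilon$-kernel theorem by lifting the latent points to a paraboloid. What we add is a direct argument in the latent space, with no lifting, angle estimates, or appeal to that theorem.

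## 3. Theoretical analysis

We first fix the model and state the theorem. We then explain the correction to dominance and turn to finite federations.

### 3.1. Problem Setup and Notation

Index clients by latent points $\zeta\in Q=[0,1]^r$. Their weights form a probability measure $q$ with compact support $Z$. For $N$ clients, $q=\sum_i q_i\delta_{\zeta_i}$. Client $\zeta$ has optimum $h(\zeta)\in\mathbb R^d$ and excess loss $\ell_\zeta(\theta)\in[0,\infty]$. A choice of models $\theta(\cdot)$ has risk

$$
\mathcal R(\theta)=\int \ell_\zeta(\theta(\zeta))\,dq(\zeta).
$$

Losses and model choices are measurable, and vector norms are Euclidean.

Let $\mathcal P\subseteq\mathbb R^d$ be a pool of permitted representatives. With $S$ ranging over nonempty subsets of $\mathcal P$ of size at most $K$, define

$$
\mathcal R^\star_{\rm cl}(K;\mathcal P)=\inf_S\ \inf_{\theta:Z\to S}\mathcal R(\theta),
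\qquad
\mathcal R^\star_{\rm col}(K;\mathcal P)=\inf_S\ \inf_{\theta:Z\to\operatorname{conv}S}\mathcal R(\theta).
$$

Equations (21)–(23) of Yin et al. allow arbitrary prototypes but require anchors to be client optima. Their two risks are therefore

$$
\mathcal R^\star_{\rm cl}(K)=\mathcal R^\star_{\rm cl}(K;\mathbb R^d),
\qquad
\mathcal R^\star_{\rm col}(K)=\mathcal R^\star_{\rm col}(K;h(Z)).
\tag{1}
$$

**Assumption A (local quadratic growth).** There are $\mu,L,\rho>0$ such that, for every client,

$$
\frac\mu2\|\theta-h(\zeta)\|^2\le \ell_\zeta(\theta)\le\frac L2\|\theta-h(\zeta)\|^2
\qquad\text{if }\|\theta-h(\zeta)\|\le\rho,
$$

and $\ell_\zeta(\theta)\ge\mu\rho^2/2$ otherwise.

Yin et al. compare risk with distance only for models inside these neighborhoods (their Lemma A.1). That restriction is the special case $\ell_\zeta=\infty$ outside. Some condition of this kind is necessary, since otherwise all the losses could vanish at one distant model.

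**Assumption B ($r$-dimensional continuous heterogeneity).**

1. The map $h:Q\to\mathbb R^d$ is $C^2$, and its Jacobian $J$ has rank $r$ at some point.
2. The measure $q$ has a density $f$ on $Q$ with $0<f\le F<\infty$.

The rank condition is all we use of the hypothesis that $h$ parametrizes an $r$-dimensional manifold. By compactness and Taylor's formula, we can fix $M>0$ such that, on $Q$,

$$
\|J(\zeta)\|_{\rm op}\le M,\qquad
\|h(\zeta')-h(\zeta)-J(\zeta)(\zeta'-\zeta)\|\le\frac M2\|\zeta'-\zeta\|^2.
\tag{2}
$$

Set $K_0=(8Mr/\rho)^{r/2}$.

### 3.2. How much does collaboration gain?

**Theorem 3.1** (Expressivity gap). *Under Assumptions A and B:*

1. ***Dominance:*** *$\mathcal R^\star_{\rm col}(K;\mathcal P)\le\mathcal R^\star_{\rm cl}(K;\mathcal P)$ for every pool $\mathcal P$ and every $K\ge1$.*

2. ***Rate gap:*** *there are $c,C>0$, independent of $K$, such that*
$$
\mathcal R^\star_{\rm cl}(K)\ge cK^{-2/r},\qquad
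\mathcal R^\star_{\rm col}(K)\le CK^{-4/r}.
$$
*The first bound holds for every $K\ge1$. The second holds whenever its left side is finite, which includes every $K\ge K_0$.*

*In particular, $\mathcal R^\star_{\rm col}(K)<\mathcal R^\star_{\rm cl}(K)$ for all $K>\max\{K_0,(C/c)^{r/2}\}$.*

Appendix A contains the proof. The finiteness condition appears only because we permit infinite risks. If the losses are uniformly bounded on $h(Z)$, it holds for every $K\ge1$. In the range $K\ge K_0$ one may take $C=32LM^2r^2$.

Both rates concern the original risks (1). Enlarging a pool cannot increase a risk, so they also hold for any common pool that contains $h(Z)$.

### 3.3. Why does dominance need a common pool?

Yin et al. state dominance for all $K$ between the two risks in (1). The proof of their Lemma A.2 restricts prototypes to client optima, so it establishes part 1 above with $\mathcal P=h(Z)$. With the unequal pools in (1), the claim is false.

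To see this, take $r=1$, uniform $q$, $h(\zeta)=(\zeta,\zeta^2)$, and $\ell_\zeta(\theta)=\|\theta-h(\zeta)\|^2$. When $K=1$, all clients share one model $\theta$. Its risk is

$$
V+\|\theta-(\tfrac12,\tfrac13)\|^2,
$$

where $V$ is the total variance of the optima. A free prototype attains $V$. The point $(\frac12,\frac13)$ is not on the compact arc $h(Q)$, so $\mathcal R^\star_{\rm col}(1)>V=\mathcal R^\star_{\rm cl}(1)$.

Theorem 3.1 gives both natural corrections: all $K$ with a common pool, and all large $K$ with the printed pools.

### 3.4. Finitely many clients

With $N$ clients, the clustered risk is zero for $K\ge N$. A positive lower bound for all $K$ must therefore refer to a continuous population, as in Assumption B. If the density is instead understood as the law from which clients are sampled, the rates persist up to a constant fraction of the effective number of clients.

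**Proposition 3.2** (Sampled clients). *Keep Assumptions A and B.1. Let $q=\sum_{i=1}^Nq_i\delta_{\zeta_i}$, with fixed weights and with the $\zeta_i$ drawn independently from a density $0<f\le F$. For every sample, common-pool dominance holds and*

$$
\mathcal R^\star_{\rm col}(K)\le32LM^2r^2K^{-4/r}\qquad(K\ge K_0).
$$

*Moreover, there are $c',\kappa>0$, independent of $K$, $N$ and the weights, such that*

$$
\mathbb E\,\mathcal R^\star_{\rm cl}(K)\ge c'K^{-2/r}
\qquad\text{whenever }K\sum_iq_i^2\le\kappa.
$$

For equal weights, the last condition is $K\le\kappa N$. The proof is in Appendix B and is not needed for Theorem 3.1.

## 4. Methodology

The anchors behind the upper bound are chosen in two steps. Let $m=\lfloor K^{1/r}\rfloor$, so that $m\ge K^{1/r}/2$.

- **Enlarged grid.** Divide $[-\frac12,\frac32]^r$ into $m^r$ equal cubes, and let $Y$ be the set of their centers. Every point of the enlarged cube is within $\sqrt r/m$ of $Y$.
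- **Nearest clients.** For each $y\in Y$, choose a client $a(y)\in Z$ nearest to $y$.

This gives at most $K$ anchors,

$$
S_K=\{h(a(y)):y\in Y\}\subseteq h(Z).
\tag{3}
$$

The selected clients depend only on $Z$ and $K$. To find an anchor that reaches almost as far as $h(\zeta)$ in a direction $u$, we take one gradient step from $\zeta$ for the function $\langle u,h\rangle$ and round to the grid. The cube is enlarged to leave room for this step.

## 5. Conclusions

The expressivity gap follows from two elementary estimates. A prototype is close to only a small mass of clients, and the clients nearest to a grid span a convex hull that is accurate to second order. The second estimate requires no assumption on where the clients lie in the latent cube.

**Limitations.** The printed all-$K$ dominance claim is false, so we prove its corrected forms. Our anchor rule uses the latent coordinates and is not a training algorithm. We do not treat the separate results of Yin et al. on training dynamics (their Theorems 3.2 and 3.3).

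## A. Proof of Theorem 3.1

**Lemma A.1** (Volume bound for clustering). *Under Assumptions A and B, there is $c>0$ such that $\mathcal R^\star_{\rm cl}(K)\ge cK^{-2/r}$ for all $K\ge1$.*

*Proof.* By the rank condition and continuity, there are $\lambda>0$ and a cube $B\subseteq Q$ of positive volume on which $\|J(\zeta)v\|\ge2\lambda\|v\|$ for all $v$. Shrink $B$ to have diameter at most $2\lambda/M$. Then (2) gives

$$
\|h(\zeta')-h(\zeta)\|\ge\lambda\|\zeta'-\zeta\|\qquad(\zeta,\zeta'\in B).
\tag{4}
$$

Put $p=q(B)>0$ and $t=t_0K^{-1/r}$, where $t_0=\min\{\rho,\frac\lambda2(\frac p{2F})^{1/r}\}$.

By (4), the clients in $B$ whose optima lie within $t$ of a given prototype form a set of diameter at most $2t/\lambda$. This set fits in a cube of that side length, so its mass is at most $F(2t/\lambda)^r\le p/(2K)$.

Hence, for any $K$ prototypes, clients of total mass at least $p/2$ have optima farther than $t$ from all of them. Each such client has loss at least $\mu t^2/2$. The claim follows with $c=\mu pt_0^2/4$. $\square$

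**Lemma A.2** (Nearest-client bound for collaboration). *Let $Z\subseteq Q$ be any nonempty compact set, and let $h$ satisfy (2). For every $K\ge1$ and $\zeta\in Z$, the anchors (3) satisfy*

$$
\operatorname{dist}\big(h(\zeta),\operatorname{conv}S_K\big)\le8MrK^{-2/r}.
$$

*Proof.* Call this distance $D$, and suppose $D>0$. Let $u$ be the unit vector pointing to $h(\zeta)$ from its nearest point in $\operatorname{conv}S_K$. By convexity,

$$
\langle u,s-h(\zeta)\rangle\le-D\qquad\text{for all }s\in S_K.
\tag{5}
$$

Put $g=J(\zeta)^\top u$. Since $\|g\|\le M$, the point $\zeta+g/(2M)$ lies in the enlarged cube. We can therefore write

$$
\zeta+\frac g{2M}=y+e,\qquad y\in Y,\quad\|e\|\le\frac{\sqrt r}m.
$$

Let $v=a(y)-\zeta$. The client $a(y)$ is at least as close to $y$ as $\zeta$ is. Expanding $\|v-(y-\zeta)\|^2\le\|y-\zeta\|^2$ gives $2\langle y-\zeta,v\rangle\ge\|v\|^2$. Now apply (5), then (2), then this inequality:

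$$
\begin{aligned}
-D&\ge\langle u,h(a(y))-h(\zeta)\rangle\\
&\ge 2M\langle y-\zeta+e,\,v\rangle-\tfrac M2\|v\|^2\\
&\ge\tfrac M2\|v\|^2+2M\langle e,v\rangle
\;=\;\tfrac M2\|v+2e\|^2-2M\|e\|^2.
\end{aligned}
$$

Thus $D\le2M\|e\|^2\le2Mr/m^2\le8MrK^{-2/r}$. $\square$

*Proof of Theorem 3.1.* Dominance holds because $S\subseteq\operatorname{conv}S$. The lower bound is Lemma A.1.

For the upper bound, give each client the point of $\operatorname{conv}S_K$ nearest to its optimum. This choice is continuous in $\zeta$. If $K\ge K_0$, Lemma A.2 places it within $\rho$ of the optimum, so Assumption A yields

$$
\mathcal R^\star_{\rm col}(K)\le\frac L2\big(8MrK^{-2/r}\big)^2=32LM^2r^2K^{-4/r}.
\tag{6}
$$

Increasing the constant covers the finitely many $K<K_0$ with finite risk. Comparing the two rates gives the final assertion. $\square$

## B. Proof of Proposition 3.2

The proofs of dominance and of (6) use no density, so they apply to every sample. For the lower bound, we replace the volume count by a standard Cauchy–Schwarz count of close pairs.

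Take $B$ and $\lambda$ as in (4), and set

$$
p=\int_Bf,\qquad\kappa=\frac{p^2}8,\qquad
t_1=\min\Big\{\rho,\frac\lambda4\Big(\frac\kappa F\Big)^{1/r}\Big\},\qquad t=t_1K^{-1/r}.
$$

Define

$$
\Gamma=\sum_{i,j}q_iq_j\,\mathbf 1\{\|\zeta_i-\zeta_j\|\le2t/\lambda\}.
$$

For $i\ne j$, the indicated event has probability at most $F(4t/\lambda)^r\le\kappa/K$. The diagonal contributes $\sum_iq_i^2\le\kappa/K$. Therefore $K\,\mathbb E\Gamma\le p^2/4$.

Consider any clustering. Let $w_k$ be the mass of clients in $B$ that are assigned to prototype $k$ and whose optima lie within $t$ of it. By (4), every pair of clients counted in the same $w_k$ contributes to $\Gamma$. Hence

$$
\Big(\sum_kw_k\Big)^2\le K\sum_kw_k^2\le K\Gamma.
$$

All other clients in $B$ have loss at least $\mu t^2/2$. Since $\Gamma$ does not depend on the clustering,

$$
\mathcal R^\star_{\rm cl}(K)\ge\frac{\mu t^2}2\Big(q(B)-\sqrt{K\Gamma}\Big).
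$$

Finally, $\mathbb E\,q(B)=p$ and $\mathbb E\sqrt{K\Gamma}\le\sqrt{K\,\mathbb E\Gamma}\le p/2$. Taking expectations proves the claim with $c'=\mu pt_1^2/4$. $\square$
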